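# Guaranteed Benefits of Preventing Weight Gain in the Presence of Reverse Causation

Claude

*Autonomous unpublished manuscript*

Running Head: Guarantees under Reverse Causation

**Abstract:** Imagine that a health plan wishes to limit the weight gain of its members, and that its only evidence is several decades of monthly medical records. Undiagnosed disease affects both weight and survival, and all that is known is that such disease becomes manifest within $\zeta$ months. Which diet can be shown to help, and by how much? Robins (2008) showed that the effect of a diet is not identified in this setting, and relied on structural models whose extrapolations cannot be tested. We answer the question for disease-free survival with no such model and no latent period. (i) The sharp lower bound on the value of any regime is the solution of a convex program. (ii) In any finite class of regimes, a single lottery guarantees, under every explanation of the data, as much as the best regime achieves under the least favorable explanation. (iii) The guarantee of a regime falls short of its true value by at most $8\{\varepsilon(1+\mathcal H)\}^{1/2}$, whatever the number of exposure times. Here $\varepsilon$ is the largest $\zeta$-month risk and $\mathcal H$ measures the intensity of the intervention. The order is exact. (iv) The plug-in estimator of the sharp bound is asymptotically normal and efficient, without a uniqueness or margin condition. Randomization can be indispensable. There are cohorts in which no deterministic limit on weight gain is guaranteed any benefit, while a randomized limit is guaranteed nearly all the benefit possible.

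## 1 Introduction

Consider a cohort that is weighed monthly from age 18. We would like to recommend a limit on weight gain, to be kept until age 68, and to promise that it raises the chance of being alive and free of chronic disease at 74. The obstacle is reverse causation. A person with an undiagnosed cancer may stop gaining weight years before anyone knows he is ill. This can happen at any age, so each of the 600 monthly exposures is confounded.

Robins (1) formalized the problem with two assumptions. Exposure is unconfounded among those free of preclinical disease, and preclinical disease ends in diagnosis or death within a known time $\zeta$, say 72 months. He showed that these assumptions do not identify the effect of a diet, and he offered two remedies. The first is a pair of structural nested models, which identify the effect by an extrapolation that the data cannot check. The second is a minimal latent period longer than $\zeta$ for the effect of weight gain, which he reports that most experts find implausible. His method for finding an optimal diet depends on the models and is, by his account, computationally very difficult.

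We ask what the two assumptions guarantee when both remedies are dropped. There are two reasons to expect very little. The unknown onset of one subject's illness enters the weights of up to $\zeta$ successive months, so the worst case cannot be found one month at a time. Moreover, a small bias at each of many times usually compounds into a useless bound.

Both difficulties can be overcome. Our main observation is that the explanations of the data are closed under geometric averaging, and that this operation acts convexly on the values of all regimes at once. It yields a convex program for the sharp lower bound, and a minimax theorem with the following consequence. Either some explanation of the data makes every available diet useless, or one can name a randomized diet that helps under every explanation. We then show that the bias does not compound, because a subject can fall ill only once.

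Earlier approaches to reverse causation in this framework seek point identification. Joffe et al. (2) developed the selective ignorability idea of (1) with structural nested models. Danaei et al. (3) combined a latent period with the parametric g-formula. Closest in spirit to our bounds is the work of Bonvini and Kennedy (4), who allow an unknown fraction of subjects to be confounded at a single time. For sequential exposures, Namkoong et al. (5) showed that bounded confounding at every decision can have an impact exponential in the horizon, and they therefore confined it to one decision. Tan (6) obtained convex representations of sharp bounds under longitudinal marginal sensitivity models. These last two papers limit the strength of confounding, whereas here its strength is unlimited and its duration is limited. Worst-case policy improvement for a single decision is studied by Kallus and Zhou (7). The value of randomization under partial identification is familiar from Manski (8), and interventions that only nudge the exposure from Kennedy (9). We know of no earlier sharp bounds or maximin regimes for Robins's problem.

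Section 2 gives the data, the assumptions and an informal account of the argument. Section 3 contains the main theorem and a direct correction to an ordinary g-analysis. Section 4 shows that the bias does not accumulate. Section 5 treats estimation, and Section 6 extensions and limitations. The longer proofs are in the appendices.

## 2 The Guaranteed Effect of a Diet

### 2.1 The Data

Exposures occur in months $m=0,\dots,K$, and $\zeta\ge1$ is an integer. Let $X\ge1$ be the first month at whose start the subject is dead or has a diagnosed chronic disease. Follow-up ends at $K+\zeta$, and we put $X=\infty$ if neither event has occurred by then. In each month $m\le K$ with $m<X$, we record covariates $L(m)$ and then a weight gain $A(m)$. The utility $Y\in[0,1]$ is zero unless $X=\infty$. The leading example is $Y=I(X=\infty)$, and other utilities are discussed in Section 6.

A subject's record $\omega$ consists of all these variables. It takes finitely many values and has law $P$. Write
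$$H(m)=(\bar L(m),\bar A(m-1)),\qquad V(m)=(H(m),A(m)).$$
An event such as $V(m)=v$ is understood to include $X>m$, and we consider only values of positive probability. Let $\mathcal A(h)$ be the set of exposures that occur after history $h$. Define
$$r(v)=P\{X\le m+\zeta\mid V(m)=v\},\qquad \varepsilon=\max_v r(v).$$
We assume throughout that $\varepsilon<1$. This is our positivity condition.

### 2.2 Confounding by Preclinical Disease

Let $U(m)=1$ if by month $m$ the subject has a preclinical disease, or has $X\le m$. Otherwise $U(m)=0$, and we call the subject *healthy* at $m$. The process $U$ is nondecreasing and unobserved.

Each exposure sequence $\bar a$ has counterfactual versions of all these variables. They include the *natural* exposure at $m$, which is the gain the subject would have in month $m$ if left alone in that month. We make the usual consistency assumption. The variables of month $m$ under $\bar a$ depend only on $\bar a(m-1)$, and equal the factual ones if $\bar A(m-1)=\bar a(m-1)$. The same holds for $X$ and $Y$ with the whole sequence.

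**Realistic Comparability (RC) Assumption:** Given $H(m)=h$ and $U(m)=0$, the exposure $A(m)$ is independent of the collection of all later variables under $\bar a$, for each $\bar a$ that agrees with the exposures in $h$.

**Clinical Detection (CD) Assumption:** Under every exposure sequence, $U(m)=1$ implies $X\le m+\zeta$.

Nothing else is assumed about how the sick gain weight or respond to a diet. A *world* is a joint law of factual and counterfactual variables that satisfies these assumptions and gives the record the law $P$.

**Remark:** The names are those of (1), whose Section 5 also imposes the assumptions for all regimes. Our RC is somewhat stronger than the original, since it covers later covariates, natural exposures and disease states as well as the outcome. This is the form used for regimes that depend on natural exposures (10, 11). Robins exempts certain identifiable subgroups from comparability. To do so here, record their weight change among the covariates and let $\mathcal A(h)$ have a single element. They are then not intervened upon.

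### 2.3 Dietary Regimes

A *regime* $g$ assigns exposure $a\in\mathcal A(h)$ with probability $g(a\mid h,a')$ to a subject with history $h$ and natural exposure $a'$. The history records the exposures actually received. At histories that never occur in the data, $g$ is arbitrary.

A *cap regime* assigns $\min\{a',c(h)\}$ for some function $c(h)\in\mathcal A(h)$. These are the maximum weight gain regimes of (1). If $A(m)$ is coded, as there, by the excess of body mass index over its previous maximum, then $c\equiv0$ is the intervention that maintains baseline weight.

A *lottery* $\mu$ draws one of finitely many regimes at baseline, independently for each subject. A regime that draws a fresh random cap at each history is a lottery over cap regimes, since all the draws could be made in advance.

The *guarantee* $\underline\theta(g)$ is the infimum of $E[Y^g]$ over all worlds. It is the sharp lower bound on the value of $g$. The guarantee of a lottery is defined in the same way.

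### 2.4 A Simplified Description of the Argument

One fact is missing from each record, namely the month in which illness began. It lies within $\zeta$ months before $X$. If it were known, we could compute exposure probabilities among the healthy and apply inverse probability weighting. An explanation of the data is therefore a way of dating the onsets.

An explanation is summarized by the number of healthy subjects with each history. The value of a diet is a sum of products of ratios of these numbers. It is not a convex function of them, but it is a convex function of their logarithms.

The numbers must also satisfy bookkeeping constraints. The number who enter a set of histories healthy must be at least the number who leave it healthy, plus the number who are certain to have fallen ill inside it. Each constraint says that one number exceeds a sum of others, and such statements survive the taking of geometric means. So the whole problem is convex on the logarithmic scale.

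## 3 Sharp Guarantees and Optimal Regimes

### 3.1 Which Explanations Are Compatible with the Data?

The values of $V(0),\dots,V(K)$ form a tree, whose root we denote by $V(-1)=\emptyset$. The *profile* of a world is the function
$$f(v)=\Pr\{V(m)=v,\ U(m)=0\},\qquad f(\emptyset)=1 .$$
Let $\mathcal F$ be the set of profiles of all worlds. By CD,
$$\{1-r(v)\}P(v)\le f(v)\le P(v), \tag{1}$$
where $P(v)=P\{V(m)=v\}$. Define
$$w(h,a)=\frac{\sum_{a'}g(a\mid h,a')f(h,a')}{f(h,a)},\qquad W_m=\prod_{j=0}^m w(V(j)),\qquad W_{-1}=1 .$$

**Lemma 1:** *In a world with profile $f$, $E[Y^g]$ equals*
$$\theta(g,f)=E[YW_K]=\sum_{v_K}E[YI\{V(K)=v_K\}]\sum_{\bar a'}\prod_{m=0}^K g(a_m\mid h_m,a_m')\frac{f(h_m,a_m')}{f(h_m,a_m)}, \tag{2}$$
*where $v_m=(h_m,a_m)$ is the path leading to $v_K$.*

For a lottery, put $\theta(\mu,f)=\sum_g\mu(g)\theta(g,f)$.

Let $E^{g,f}$ denote expectation under $g$ in a world with profile $f$, with $A'(m)$ the natural and $A(m)$ the received exposure. Each term in (2) is the contribution to $E[Y^g]$ of one path of histories and natural exposures. Hence, for a second profile $f'$ and $R=f'/f$,
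$$\theta(g,f')=E^{g,f}\Big[Y\prod_{m=0}^K\frac{R(H(m),A'(m))}{R(H(m),A(m))}\Big]. \tag{3}$$

Let $O$ be the first $m\le K$ with $U(m)=1$, or $K+1$ if there is none. Then $O$ lies in the observed window
$$J(\omega)=\{o:\ \max(X-\zeta,0)\le o\le\min(X,K+1)\},$$
where $J=\{K+1\}$ if $X=\infty$. Equivalently, the last healthy node $V(O-1)$ lies in the path $\mathcal N(\omega)=\{V(o-1):o\in J(\omega)\}$.

For a nonempty connected set $\Gamma$ of nodes, let $v_\Gamma$ be its member nearest the root. Let $\partial\Gamma$ be the set of children of members of $\Gamma$ that are not themselves in $\Gamma$. Put $p(\Gamma)=P(\mathcal N\subset\Gamma)$.

**Lemma 2:** *The following are equivalent.*

*(a) $f\in\mathcal F$.*

*(b) $f(v)=\Pr\{V(m)=v,\ O>m\}$ for some, possibly randomized, choice of $O\in J(\omega)$.*

*(c) $f(\emptyset)=1$ and, for every connected $\Gamma$,*
$$f(v_\Gamma)\ \ge\ p(\Gamma)+\sum_{v\in\partial\Gamma}f(v). \tag{4}$$

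Both lemmas are proved in Appendix 1. The inequalities (4) are Artstein's inequalities (12) for the random set $\mathcal N$, rewritten in terms of $f$. They show that $\mathcal F$ is a compact polytope. It contains the profile $f_0(v)=P(v)$, obtained from $O=\min(X,K+1)$, under which there is no reverse causation. Thus $\theta(g,f_0)$ is the ordinary g-formula.

### 3.2 The Main Theorem

**Theorem 1:** *Assume RC and CD.*

*(i) If $f,f'\in\mathcal F$ and $0\le t\le1$, then $f_t=f^{1-t}(f')^t\in\mathcal F$. For every regime or lottery $\mu$,*
$$\theta(\mu,f_t)\le\theta(\mu,f)^{1-t}\,\theta(\mu,f')^t .$$
*Hence $\underline\theta(\mu)=\min_{f\in\mathcal F}\theta(\mu,f)$ is a convex minimization problem in $\log f$.*

*(ii) For every finite class $\mathcal G$ of regimes,*
$$\max_{\mu\ \mathrm{on}\ \mathcal G}\ \underline\theta(\mu)=\min_{f\in\mathcal F}\ \max_{g\in\mathcal G}\ \theta(g,f). \tag{5}$$

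*(iii) The guarantee of any regime is the value of a geometric program of size polynomial in the number of nodes. So is (5), when $\mathcal G$ is the class of all cap regimes or of all deterministic regimes.*

**Proof of (i) and (ii):** Apply Hölder's inequality, treating $p(\Gamma)=p(\Gamma)^{1-t}p(\Gamma)^t$ as one more term of the sum:
$$p(\Gamma)+\sum_{\partial\Gamma}f_t\le\Big\{p(\Gamma)+\sum_{\partial\Gamma}f\Big\}^{1-t}\Big\{p(\Gamma)+\sum_{\partial\Gamma}f'\Big\}^{t}\le f_t(v_\Gamma).$$
Since $f_t(\emptyset)=1$, Lemma 2 gives $f_t\in\mathcal F$. Each term of (2) is a nonnegative constant times a product of powers of the $f(v)$. A second application of Hölder's inequality therefore gives the bound on $\theta(\mu,f_t)$.

By (1) and what we have just shown, $\log\mathcal F$ is compact and convex. The function $\theta(\mu,f)$ is continuous, linear in $\mu$ and convex in $\log f$. A continuous concave-convex function on a product of compact convex sets has a saddle point (13), which proves (5). $\square$

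Part (iii) is proved in Appendix 1.

The right side of (5) is what could be achieved, in the least favorable world, by a planner who is told which world is true. The left side is what can be promised by a planner who sees only $P$. Suppose $\mathcal G$ contains the regime of no intervention, whose value is $E[Y]$ in every world. If every world has some regime in $\mathcal G$ that gains at least $\delta$, then a single lottery gains at least $\delta$ in all of them. We call a lottery that attains (5) *maximin*.

### 3.3 The "Maintain Baseline Weight" Intervention

For a deterministic cap, the program has an explicit solution.

**Corollary 1:** *For a cap regime $g$,*
$$\underline\theta(g)=E^{g,f_0}\Big[Y\prod_{m:\,A'(m)>c(H(m))}\{1-r(H(m),A'(m))\}\Big]. \tag{6}$$

**Proof:** Use (3) with $f=f_0$. By (1), a factor equals one if the cap does not bind, and is at least $1-r(H(m),A'(m))$ if it does.

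To attain this bound, let $\tau$ be the first month in which the observed gain exceeds the cap. Choose $O=\tau$ if $\tau$ exists and $X\le\tau+\zeta$, and $O=\min(X,K+1)$ otherwise. Then $R=1$ at nodes where the cap has never been exceeded, and $R=1-r$ at nodes where it is exceeded for the first time. No other nodes occur in (3). $\square$

So the worst case dates each failure within $\zeta$ months of the first excess gain back to that gain. A deterministic cap is charged a full $\zeta$-month risk every time it binds. In Section 4 we shall see that randomized caps can do far better.

### 3.4 Can an Ordinary G-Analysis Be Corrected Directly?

With rich covariates the tree is too large to enumerate. We therefore give a bound that needs only weights and outcome regressions.

Fix $g$ and $f\in\mathcal F$. For a node $v$ at month $m$, define
$$T(v)=E\Big[I\{V(m)=v\}\,Y\prod_{j>m}w(V(j))\Big],\qquad Q(v)=T(v)/f(v).$$
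Thus $Q(v)$ is the mean utility of a healthy subject at $v$ who follows $g$ from the next month on. Put
$$M_o=\sum_{m<o}\Big[W_m\,Q(V(m))-W_{m-1}\sum_a g(a\mid H(m),A(m))\,Q(H(m),a)\Big],$$
$$\Delta(g,f)=E\Big[\max_{o\in J(\omega)}M_o\Big],\qquad \kappa=-\log(1-\varepsilon).$$
For a lottery, average $M_o$ and $W_K$ over its regimes, and only then take the maximum.

**Theorem 2:** *For every regime or lottery $g$ and every $f\in\mathcal F$,*
$$\theta(g,f)-(1+\kappa)\Delta(g,f)\ \le\ \underline\theta(g)\ \le\ \theta(g,f). \tag{7}$$
*If $O$ is an onset that realizes $f$, then $E[M_O]=0$. The profile $f$ minimizes $\theta(g,\cdot)$ if and only if $\Delta(g,f)=0$, that is, if and only if $O$ maximizes $M_o$ over $J(\omega)$ with probability one.*

The proof is in Appendix 2.

Take $f=f_0$. Then $W$ and $Q$ are the usual weights and regressions, and $YW_K-M_{\min(X,K+1)}$ is the usual doubly robust estimating function (14). The correction is computed as follows. For each subject who fails, move the failure back within its window to the month that lowers this function most. Average the reductions over the whole cohort, multiply by $1+\kappa$, and subtract the result from the g-formula. By (7), what remains is a valid lower bound.

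For fixed $K$, this bound is within $O(\varepsilon^2)$ of the sharp one as $\varepsilon\to0$. Indeed, expanding (3) at the profile that attains $\Delta$ gives $\underline\theta(g)\le\theta(g,f_0)-\Delta+O(\varepsilon^2)$, and $\kappa\Delta=O(\varepsilon^2)$.

Theorem 2 also determines the maximin lotteries. Let $f^*$ attain the minimum in (5), with onset $O$. A lottery is maximin exactly when it forms a saddle point with $f^*$. This means that it uses only regimes that are optimal at $f^*$, and that $M_O\ge M_o$ for all $o\in J(\omega)$. These conditions are linear in $\mu$.

## 4 Does the Bias Accumulate over Time?

### 4.1 A Square Root Law

In a world with profile $f$, let
$$\pi(a\mid h)=\frac{f(h,a)}{\sum_b f(h,b)},\qquad \gamma(a\mid h)=\sum_{a'}g(a\mid h,a')\,\pi(a'\mid h).$$
These are the exposure laws of the healthy without and with the intervention. We measure the intensity of $g$ by the expected sum of squared Hellinger distances,
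$$\mathcal H(g,f)=E^{g,f}\sum_{m=0}^K I\{U(m)=0\}\sum_a\Big\{\sqrt{\gamma(a\mid H(m))}-\sqrt{\pi(a\mid H(m))}\Big\}^2 .$$

**Theorem 3:** *For every regime $g$ and every $f\in\mathcal F$,*
$$\underline\theta(g)\ \ge\ \theta(g,f)-8\sqrt{\varepsilon\{1+\mathcal H(g,f)\}}. \tag{8}$$
*Consequently, if $f$ is the true profile and $\mu^*$ is maximin among lotteries over cap regimes, then*
$$E[Y^{\mu^*}]\ \ge\ \sup_g\Big(E[Y^g]-8\sqrt{\varepsilon\{1+\mathcal H(g,f)\}}\Big),$$
*where the supremum is over regimes that draw a random cap at each history.*

Inequality (8) is proved in Appendix 3. The consequence follows from $E[Y^{\mu^*}]\ge\underline\theta(\mu^*)\ge\underline\theta(g)$.

The number of months, the number of months in a preclinical period, and the covariates enter (8) only through $\varepsilon$ and $\mathcal H$. A regime that changes exposure probabilities by order $K^{-1/2}$ each month has bounded $\mathcal H$, when those probabilities are bounded away from zero. Yet it may intervene order $K^{1/2}$ times.

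### 4.2 A Paradigmatic Instance

Put $n=K+1$. Suppose there are no covariates and the $A(m)$ are independent fair signs. Let $X$ be independent of them, with constant monthly hazard $\lambda$. Then $r\equiv\varepsilon=1-(1-\lambda)^\zeta$. Write $p_\infty=P(X=\infty)$.

Let $B=n^{-1/2}\sum_m A(m)$ be the scaled total gain. Among those with $X=\infty$, let $Y$ be binary with mean $\sigma(-B)$, where $\sigma(x)=1/(1+e^{-x})$. By symmetry $E[Y]=p_\infty/2$. No regime has value above $p_\infty$ under $f_0$, so no guarantee exceeds $p_\infty$. Assume $\sqrt n\ge2/\varepsilon$.

**No cap regime is guaranteed any benefit.** Let $\nu$ be the number of months in which the cap binds, and $B'$ the scaled sum of the natural exposures. Then $B=B'-2\nu/\sqrt n$. Since $\sigma(x+y)\le e^y\sigma(x)$ for $y\ge0$, Corollary 1 gives
$$\underline\theta(g)=p_\infty E\big[\sigma(-B'+2\nu/\sqrt n)(1-\varepsilon)^\nu\big]\le p_\infty E[\sigma(-B')]=E[Y].$$

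**A randomized cap is guaranteed nearly all the benefit.** In each month, independently, impose the cap $-1$ with probability $\eta=k/\sqrt n$, where $k=\log(1/\varepsilon)$. Under $f_0$ the monthly squared Hellinger distance is at most $\sum_a(\gamma-\pi)^2/\pi=\eta^2$, so $\mathcal H\le k^2$. Also $\sigma(-B)\ge1-e^B$, and Hoeffding's lemma gives $Ee^B\le e^{1/2-k}$. By Theorem 3,
$$\underline\theta(g)\ge p_\infty(1-\sqrt e\,\varepsilon)-8\sqrt{\varepsilon\{1+\log^2(1/\varepsilon)\}} .$$

Take $\lambda=1/n$ and $\zeta=\lceil\delta n\rceil$. Let $n\to\infty$ and then $\delta\to0$. The best guarantee of a deterministic cap tends to $1/(2e)$, the value of doing nothing. The guarantee of the randomized cap tends to $1/e$, the largest possible.

A month-by-month sensitivity analysis would miss this. The choice $R(h,+1)=1-\varepsilon$ and $R(h,-1)=1$ obeys (1) at every node, and it removes the benefit of every lottery over caps. It is excluded only by the joint constraints (4). Reverse causation can explain away the effect of any one month, but there are not enough sick subjects to explain away all months together.

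### 4.3 Can the Square Root Be Improved?

It cannot. In the same cohort take $\zeta=1$, $\lambda=\varepsilon=1/n$ with $n\ge2$, and $Y=I(X=\infty)$. Impose the cap $-1$ each month with probability $\eta\in[\sqrt\varepsilon,1]$. Then $\theta(g,f_0)=p_\infty\ge1/4$ and $\varepsilon(1+\mathcal H)\le\varepsilon+\eta^2\le2\eta^2$.

Choose $O=m$ when $X=m+1$ and $A(m)=+1$, and $O=\min(X,K+1)$ otherwise. By (3), the value of $g$ in this world is $p_\infty(1-\eta\varepsilon/2)^n\le p_\infty e^{-\eta/2}$. Therefore
$$\theta(g,f_0)-\underline\theta(g)\ge\tfrac14(1-e^{-\eta/2})\ge\tfrac1{15}\sqrt{\varepsilon(1+\mathcal H)} .$$

## 5 Estimation

Bounds defined by a minimum often have kinks, at which standard inference fails. Ours has none. Fix a regime or lottery $g$, and write $F(P)$ for its guarantee. At any least favorable profile, define
$$\phi(\omega)=YW_K-\max_{o\in J(\omega)}M_o .$$
By Theorem 2, $E_P\phi=F(P)$.

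**Theorem 4:** *For laws $P'$ near $P$ with the same support,*
$$F(P')=E_{P'}\phi+O(\|P'-P\|^2). \tag{9}$$
*In particular, $\phi$ does not depend on which least favorable profile is used. If $\hat P$ is the empirical law of $N$ independent records, then*
$$\sqrt N\{F(\hat P)-F(P)\}\ \Rightarrow\ \mathrm{Normal}(0,\operatorname{Var}_P\phi).$$
*This estimator is nonparametrically efficient, and the plug-in estimator of its variance is consistent.*

The proof is in Appendix 4. Its constants are uniform over lotteries. Hence a lottery that is maximin for $\hat P$ has a true guarantee within $O_p(N^{-1/2})$ of (5). A confidence bound for that guarantee can be obtained by applying Theorem 4 to an independent sample.

## 6 Other Utilities, Further Assumptions and Limitations

**Years of healthy life.** Consider the utility $\sum_m q(V(m))I\{U(m)=0\}$ with known $q\ge0$. It counts quality-adjusted months of full health while the diet is in force. By the proof of Lemma 1, its mean under $g$ is $\sum_v q(v)W_m(v)f(v)$. This is again a nonnegative combination of products of powers of $f$, so parts (i) and (ii) of Theorem 1 hold for it unchanged.

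**Substantive knowledge.** One may believe that preclinical disease does not promote weight gain, so that $f(h,a)/P(h,a)$ is nondecreasing in $a$. One may also believe that weight gain does not protect the healthy in the short run, so that $\{1-r(h,a)\}P(h,a)/f(h,a)$ is nonincreasing in $a$.

Restrictions of either kind are preserved by geometric means. Theorem 1 therefore holds with $\mathcal F$ replaced by the restricted set, provided that set is nonempty. If the second ratio is constant in $a$, as under a latent period longer than $\zeta$, the weights are determined and the value is point identified.

**Upper bounds.** The convexity is special to the lower bound. Computing the sharp upper bound is NP-hard even for $K=0$ and $\zeta=1$.

To see this, let $A(0)$ be uniform on the $n$ vertices of a graph. Independently, let $X$ be $1$ or $\infty$ with equal probability, and put $Y=I(X=\infty)$. The ratios $R_a=f(a)/P(a)$ then range freely over $[1/2,1]$. Let $g$ move the exposure to each neighboring vertex with probability $1/n$, and otherwise leave it alone. By (2),
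$$\theta(g,f)=\frac12+\frac1{2n^2}\sum_{\text{edges }ab}\Big(\frac{R_a}{R_b}+\frac{R_b}{R_a}-2\Big).$$
This is convex in each $R_a$, so its maximum is attained with every $R_a\in\{1/2,1\}$. The maximum is $1/2+C/(4n^2)$, where $C$ is the size of a maximum cut. Finding $C$ is NP-hard (15).

**What remains open.** We have not obtained sharp bounds for utilities that give credit for life after the onset of illness. Theorem 4 concerns a fixed finite support, and estimation with flexible models for $W$ and $Q$ needs further work. The constant in (8) is crude, so numerical guarantees should be computed from Theorem 1 or Theorem 2. Finally, weight is assumed to be measured without error.

## Appendix 1: Proofs of Lemmas 1 and 2 and of Theorem 1(iii)

**Proof of Lemma 1:** Fix a path $v_m=(h_m,a_m)$ and natural exposures $a'_m$. Consider the probability that a subject assigned $\bar a$ stays healthy through $K$, has these histories and natural exposures, and has utility $y$.

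Condition on $V(m-1)=v_{m-1}$ and $U(m-1)=0$, a condition that is empty when $m=0$. By consistency, the variables of month $m$ under $\bar a$ are the factual ones. They take the required values with probability $f(h_m,a'_m)/f(v_{m-1})$. By RC, the conditional law of the later variables under $\bar a$ is unchanged when the condition $A(m)=a'_m$ is replaced by $A(m)=a_m$. Induction on $m$ shows that the probability in question is
$$\Pr\{Y=y\mid V(K)=v_K,\ U(K)=0\}\prod_{m=0}^K\frac{f(h_m,a'_m)}{f(v_{m-1})}.$$
Under $g$, this is multiplied by $\prod_m g(a_m\mid h_m,a'_m)$.

By CD, a positive utility requires health through $K$, both factually and under $g$. In particular,
$$E[Y\mid V(K)=v_K,\ U(K)=0]=E[YI\{V(K)=v_K\}]/f(v_K).$$
Summing over paths gives (2). $\square$

The same argument, stopped at month $m$, describes the healthy subjects under $g$. From a node $v$, a subject arrives healthy at a next history $h$ with probability $\sum_a f(h,a)/f(v)$. He then draws his natural exposure from $\pi(\cdot\mid h)$.

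**Proof of Lemma 2:** That (a) implies (b) is immediate from CD.

*(b) implies (c).* Put $e_f(v)=f(v)-\sum_{v'\text{ child of }v}f(v')$. For connected $\Gamma$,
$$e_f(\Gamma):=\sum_{v\in\Gamma}e_f(v)=f(v_\Gamma)-\sum_{\partial\Gamma}f .$$
Under (b), $e_f$ is the law of $V(O-1)$. Since $V(O-1)\in\mathcal N$, we get (4).

*(c) implies (b).* We use the supply-demand theorem (16). It states that nonnegative masses $x(\omega)$ can be distributed over the finite sets $\mathcal N(\omega)$, without exceeding nonnegative capacities $e(v)$, if and only if
$$e(\Gamma)\ge\sum_{\omega:\,\mathcal N(\omega)\subset\Gamma}x(\omega)\quad\text{for all sets }\Gamma .$$
Each $\mathcal N(\omega)$ is connected, so both sides are additive over the connected components of $\Gamma$. It therefore suffices to check connected sets.

By (4) for singletons, $e_f\ge0$, and its total mass is $f(\emptyset)=1$. So the masses $P(\omega)$ can be distributed within the capacities $e_f$, and they fill them exactly. This defines $O$. Summing $e_f$ over $v$ and its descendants gives $\Pr\{V(m)=v,\ O>m\}=f(v)$.

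*(b) implies (a).* We construct a world from the joint law of $(\omega,O)$, using independent draws. At each history $h$, draw a natural exposure from $\pi(\cdot\mid h)$. At each node $v$ of month $m\ge-1$, draw the next event from its conditional law given $V(m)=v$ and $O>m$. The next event is the value of $L(m+1)$ if $O>m+1$, and the complete record if $O=m+1$.

A subject assigned $\bar a$ starts at the root and follows these draws, always moving to the node given by his assigned exposure. An assignment outside $\mathcal A(h)$ is treated as a fixed member of $\mathcal A(h)$. He is healthy until a complete record is drawn, say at a node of month $m$. From then on all his variables are read from that record, whatever exposures are assigned, and $U(j)=1$ for $m<j\le K$.

The factual subject is the one who receives his natural exposures. Consistency is built in, and by the chain rule he has the given law of $(\omega,O)$. CD holds because $O\in J(\omega)$.

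Finally, the event $\{H(m)=h,\ U(m)=0\}$ depends only on draws above $h$. On that event, $A(m)$ is the draw at $h$, and the later variables under $\bar a$ depend only on draws below $h$. So RC holds. $\square$

**Proof of Theorem 1(iii):** A geometric program minimizes a posynomial subject to constraints of the form "posynomial $\le$ monomial". It is convex in logarithmic variables (17).

Let $u$ be a node equal to or below $v$. Let $p(v,u)$ be the probability that the lowest node of $\mathcal N$ is $u$ and its highest node is equal to or below $v$. For connected $\Gamma$ with $v_\Gamma=v$, we have $p(\Gamma)=\sum_{u\in\Gamma}p(v,u)$. Introduce variables $G(v,u)$ and the constraints
$$G(v,v)=f(v),\qquad G(v,u)\ge f(u),\qquad G(v,u)\ge p(v,u)+\sum_{u'\text{ child of }u}G(v,u').$$
For $u\ne v$, the two inequalities correspond to putting $u$ in $\partial\Gamma$ or in $\Gamma$. Induction from the leaves shows that the constraints can be met exactly when (4) holds for every $\Gamma$ with $v_\Gamma=v$.

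The objective is $T(\emptyset)$, computed recursively. At the leaves, $T(v)=E[YI\{V(K)=v\}]$. Elsewhere $T(v)=\sum_hT(h)$, the sum being over the histories that follow $v$, with
$$T(h)=\sum_{a,a'}g(a\mid h,a')\,f(h,a')\,T(h,a)/f(h,a).$$
All coefficients are nonnegative. So we may treat the $T$'s as variables and replace "$=$" by "$\ge$", omitting those that vanish identically.

By backward induction, $\max_g\theta(g,f)$ over cap regimes is obtained by imposing the inequality for $T(h)$ once for each cap in $\mathcal A(h)$. For all deterministic regimes, impose $T(h)\ge T(h,a)\sum_{a'}f(h,a')/f(h,a)$ for each $a$. $\square$

## Appendix 2: Proof of Theorem 2

We treat a single regime. For a lottery, average the derivatives below.

*Step 1: the derivative.* For any month $m$,
$$\theta(g,f)=\sum_hW_{m-1}(h)\sum_{a,a'}g(a\mid h,a')\,f(h,a')\,T(h,a)/f(h,a),$$
and neither $W_{m-1}$ nor $T(h,a)$ involves the values of $f$ at month $m$. Hence
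$$D(h,a):=\frac{\partial\theta}{\partial f(h,a)}=W_{m-1}(h)\Big\{\sum_bg(b\mid h,a)Q(h,b)-w(h,a)Q(h,a)\Big\}.$$
It follows that $M_o=-\sum_{m<o}D(V(m))$ and that $\sum_aD(h,a)f(h,a)=0$.

If an onset $O'$ realizes $f'$, then $E[M_{O'}]=-\sum_vD(v)f'(v)$. In particular $E[M_O]=0$. By Lemma 2(b), we may choose $O'$ separately for each record, so
$$\Delta(g,f)=\max_{f'\in\mathcal F}\sum_vD(v)\{f(v)-f'(v)\}. \tag{10}$$
This is a Frank–Wolfe gap (18). Because $\theta$ is not convex in $f$, a further step is needed to turn it into a bound.

*Step 2: a logarithmic step stays in $\mathcal F$.* Let $f'\in\mathcal F$, $R=f'/f$ and $t=1/(1+\kappa)$. By (1), $\log R\ge-\kappa$. We claim that
$$f''=f\,(1+t\log R)\in\mathcal F .$$
Clearly $f''>0$ and $f''(\emptyset)=1$. Fix $\Gamma$, and let $x=p(\Gamma)+\sum_{\partial\Gamma}f$. If $x=0$, then (4) is trivial for $f''$. Otherwise, the log-sum inequality and (4) for $f'$ give
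$$p(\Gamma)+\sum_{\partial\Gamma}f''=x+t\sum_{\partial\Gamma}f\log\frac{f'}{f}\le x+tx\log\frac{f'(v_\Gamma)}{x}.$$
On $0<x\le f(v_\Gamma)$, the right side has derivative
$$1-t+t\log\{f'(v_\Gamma)/x\}\ge1-t-t\kappa=0 .$$
It is therefore at most its value at $x=f(v_\Gamma)$, which is $f''(v_\Gamma)$. This proves the claim.

*Step 3: conclusion.* By convexity in $\log f$, Step 2 and (10),
$$\theta(g,f')\ge\theta(g,f)+\sum_vD\,f\log R=\theta(g,f)+(1+\kappa)\sum_vD\,(f''-f)\ge\theta(g,f)-(1+\kappa)\Delta .$$
This proves (7), and shows that $f$ is a minimizer if $\Delta=0$. Conversely, at a minimizer every directional derivative into the convex set $\mathcal F$ is nonnegative, so $\Delta=0$ by (10). $\square$

## Appendix 3: Proof of Theorem 3

The idea is that the ratio of two profiles is a supermartingale confined to a narrow band while the subject is healthy, so its total quadratic variation is small. When the denominator is $f_0$, this ratio is the Azéma supermartingale of the onset time (19).

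Put $x=\{\varepsilon(1+\mathcal H)\}^{1/2}$. If $x\ge1/8$, there is nothing to prove. So assume $x<1/8$, which forces $\varepsilon<1/64$.

Let $f'$ attain the maximum in (10), and put $R=f'/f$. By (1), $R$ lies in $[1/\beta,\beta]$, where $\beta=1/(1-\varepsilon)$. This interval has length $b=\varepsilon(1+\beta)$. All expectations below are $E^{g,f}$.

*Step 1: notation.* Define $R(h)=\sum_a\pi(a\mid h)R(h,a)$, which equals $\sum_af'(h,a)/\sum_af(h,a)$. For a subject healthy at $m$, let
$$\rho_m(a)=R(H(m),a)-R(H(m)).$$
Then $|\rho_m|\le b$ and $\sum_a\pi\rho_m=0$. Define also
$$d_m=\sum_a\gamma\rho_m,\qquad s_m^2=\sum_a\gamma\rho_m^2,\qquad \ell_m^2=\sum_a(\sqrt\gamma-\sqrt\pi)^2 .$$
Set all these quantities to zero after onset. Then $E\sum\ell_m^2=\mathcal H$. Write $S^2=E\sum s_m^2$ and $\mathcal D=E\sum|d_m|$.

We have $d_m=\sum_a(\gamma-\pi)\rho_m$ and $\gamma-\pi=2\sqrt\gamma(\sqrt\gamma-\sqrt\pi)-(\sqrt\gamma-\sqrt\pi)^2$. Hence $|d_m|\le2s_m\ell_m+b\ell_m^2$. The Cauchy–Schwarz and Minkowski inequalities now give
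$$\mathcal D\le2S\sqrt{\mathcal H}+b\mathcal H,\qquad\Big(E\sum_m\sum_a\pi\rho_m^2\Big)^{1/2}\le S+b\sqrt{\mathcal H}. \tag{11}$$

*Step 2: the quadratic variation.* Follow the subject through the sequence $\emptyset,H(0),V(0),\dots,H(K),V(K)$. Let $Z=\beta-R$ while he is healthy, so that $Z\in[0,b]$, and let $Z=\beta$ after onset.

Let $\Phi(z)=z^2$ for $z\le b$ and $\Phi(z)=2bz-b^2$ for $z\ge b$. On $[0,\beta]$, this function is convex, nondecreasing and between $0$ and $2b\beta$.

Consider a step from a healthy node $v$ to the next history. The conditional mean of the new value of $R$, counted as zero upon onset, is
$$\sum_{v'\text{ child of }v}f'(v')/f(v)\le R(v),$$
by (4) for $f'$ with $\Gamma=\{v\}$. So $Z$ does not decrease in conditional mean, and by Jensen's inequality neither does $\Phi(Z)$.

In a step from a healthy history $H(m)$ to $V(m)$, $Z$ stays in $[0,b]$. The conditional mean change of $\Phi(Z)$ is then $s_m^2-2Zd_m\ge s_m^2-2b|d_m|$.

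Summing over all steps gives $S^2\le2b\beta+2b\mathcal D$. By (11),
$$S^2\le2b\beta+4bS\sqrt{\mathcal H}+2b^2\mathcal H ,$$
and solving this quadratic inequality yields
$$S\le\sqrt{2b\beta}+(2+\sqrt6)\,b\sqrt{\mathcal H}. \tag{12}$$

*Step 3: the gap.* Differentiate (3) along the segment from $f$ to $f'$. With (10), this gives
$$\Delta=E\Big[Y\sum_m\{\rho_m(A(m))-\rho_m(A'(m))\}\Big].$$
The sum equals $\sum d_m+\xi$, where
$$\xi=\sum_m\{\rho_m(A(m))-d_m\}-\sum_m\rho_m(A'(m))$$
is the difference of two martingales. By (11), $\xi$ has mean zero and $L^2$ norm at most $2S+b\sqrt{\mathcal H}$. Since $0\le Y\le1$, we have $E[Y\xi]\le E|\xi|/2$. Therefore
$$\Delta\le(1+2\sqrt{\mathcal H})\,S+b\,(\mathcal H+\sqrt{\mathcal H}/2).$$

Now $\beta<1.016$ and $b<2.016\,\varepsilon$, so (12) gives $S\le2.03\sqrt\varepsilon+9\varepsilon\sqrt{\mathcal H}$. Also $1+2\sqrt{\mathcal H}\le\sqrt{5(1+\mathcal H)}$ and $\mathcal H+\sqrt{\mathcal H}/2\le1.25(1+\mathcal H)$. Thus
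$$\Delta\le4.54\,x+22.7\,x^2\le7.4\,x .$$
Since $1+\kappa\le\beta$, Theorem 2 gives (8). $\square$

## Appendix 4: Proof of Theorem 4

Write $P_\pm=P(1\pm s)$, where $P_+=P'$, and let $\delta=\max s^2\le1/4$. Let $\theta_P(f)$ denote (2) as a function of both $P$ and $f$. Every node has a record that is healthy there in all worlds. So all the profiles below are at least $\min_\omega P(\omega)/2$, and $\theta$ has bounded first and second derivatives on the region we use.

*An upper bound.* Let $f$ be least favorable for $P$, realized by an onset $O$. Keep the conditional law of $O$ given $\omega$ fixed. Under $P_\pm$, it produces the profile $f(v)\pm E[s\,I\{V(m)=v,\ O>m\}]$. By Theorem 2, $M_O=\max_JM_o$. Taylor's formula and Step 1 of Appendix 2 give
$$F(P_\pm)\le F(P)\pm E[s\phi]+O(\delta). \tag{13}$$

*A lower bound.* Let $f_\pm$ be least favorable for $P_\pm$, and put $\bar f=\sqrt{f_+f_-}$. Note that $\sqrt{P_+P_-}\ge(1-\delta)P$. Apply the Cauchy–Schwarz inequality to (4), writing $p(\Gamma)$ as a sum over records. For every connected $\Gamma$ we obtain
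$$\bar f(v_\Gamma)\ge(1-\delta)\,p(\Gamma)+\sum_{\partial\Gamma}\bar f .$$
So $e_{\bar f}$ is a probability vector. By the supply-demand theorem, the masses $(1-\delta)P(\omega)$ can be distributed within it.

Rescaling this allocation gives a profile $\tilde f$ for $P$ with $(1-\delta)e_{\tilde f}\le e_{\bar f}$. Hence $|\tilde f(v)-\bar f(v)|\le\delta$ for all $v$. The Cauchy–Schwarz inequality, applied to (2) written as a sum over records, gives $(1-\delta)\theta_P(\bar f)\le\sqrt{F(P_+)F(P_-)}$. Therefore
$$F(P)\le\theta_P(\bar f)+O(\delta)\le\tfrac12\{F(P_+)+F(P_-)\}+O(\delta).$$
Combining this with (13) for $P_-$ gives $F(P_+)\ge F(P)+E[s\phi]-O(\delta)$. Together with (13) for $P_+$, this proves (9).

*Consequences.* The derivative of $F$ determines $\phi$ up to a constant, and $E_P\phi=F(P)$ fixes the constant. With probability tending to one, $\hat P$ has the same support as $P$. So (9) makes $F(\hat P)$ asymptotically linear with influence function $\phi-F(P)$. This is the efficient influence function, because the multinomial model is saturated.

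By Lemma 2(c) and the continuity of $F$, every limit point of least favorable profiles for $\hat P$ is least favorable for $P$. Since $\phi$ is continuous in $(P,f)$, its plug-in estimate converges to $\phi$, and the variance estimate is consistent. $\square$
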